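# Kernel Density Forecasts from Markov Chain Monte Carlo Output: How the Sampler Affects Consistency under the Logarithmic Score

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulated forecasts are commonly turned into densities with a Gaussian kernel and Silverman's bandwidth, and then evaluated by the logarithmic score. We show that the consistency of this procedure depends on the sampler as well as on its target. Suppose that the draws are stationary and polynomially $\beta$-mixing, and that the target has finite variance and entropy. Up to an almost surely vanishing term, the score divergence is then the mean squared distance from the outcome to the nearest draw, divided by twice the squared bandwidth. If the sampler also has a spectral gap, we obtain a necessary and sufficient tail condition for consistency, with critical index $10/3$. For smooth densities with power tails, reversible samplers with bounded conditional mean squared jumps require an index above $14/3$, and this bound is sharp. Thus, for a Student $t$ target with four degrees of freedom, the divergence tends to zero under independent sampling and to infinity under Gaussian random walk Metropolis sampling. For the latter sampler and any Student $t$ target with finite variance, keeping only every $\tau$th draw asymptotically multiplies the divergence by $\tau^{-2/5}$.

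## 1 Introduction

A Bayesian forecast often reaches its user as a list of draws $X_1,\dots,X_m$, produced by Markov chain Monte Carlo (MCMC), from a posterior predictive distribution $F_0$. The logarithmic score cannot be applied to such a list directly. A standard remedy, and the default in the scoringRules package (Jordan et al., 2019), is the kernel density (KD) estimate

$$\hat f_m(y)=\frac1{mh_m}\sum_{i=1}^m\varphi\Big(\frac{y-X_i}{h_m}\Big),\qquad h_m=1.06\,\hat A_m\,m^{-1/5}.\tag{1}$$

Here $\varphi$ is the standard normal density and $h_m$ is Silverman's bandwidth. The factor $\hat A_m$ is the smaller of the sample standard deviation and the sample interquartile range divided by 1.34.

Krüger et al. (2021) call an approximation *consistent* relative to a scoring rule if its score divergence from $F_0$ tends to zero almost surely. Their result for kernel estimates assumes a continuous, positive density on a bounded interval, together with the conditions of Hansen (2008). In their simulations, which use Student $t$ targets, the logarithmic divergence of (1) is erratic, and it increases when the chain is thinned.

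For an ordinary average, the choice among ergodic samplers affects only the speed of convergence. For (1) this is not obvious, and we study three questions. Which targets can be approximated consistently when the sampler mixes rapidly? Can the answer change when one valid sampler is replaced by another? Can discarding draws improve the score?

We answer the first question with an exact tail test, which needs no smoothness, positivity or boundedness of the density. The other two answers are affirmative, already for Gaussian random walk Metropolis sampling from Student $t$ distributions. All three rest on one reduction: under polynomial mixing and finite variance and entropy, the divergence is governed by the distance from the outcome to the nearest draw.

The closest earlier work is Hall (1987), who expanded the *expected* Kullback–Leibler loss of kernel estimates for *independent* data with power tails, and who recommended heavy-tailed kernels. For tail index $\nu$, the order $h_m^{-2}m^{-1+2/\nu}$ of the leading term, and hence the number $10/3$, can be read off from his analysis. We claim no novelty for these. Our contributions are the pathwise representation, the exact criterion for arbitrary densities, and the results on slow samplers and thinning. Broniatowski et al. (1989) connect extreme order statistics to likelihood cross-validation. Sköld and Roberts (2003) and Kim et al. (2016) adjust bandwidths for MCMC under integrated squared error. The slow mixing of Metropolis chains on heavy-tailed targets, and the clustering of their extremes, are studied by Jarner and Roberts (2007) and Roberts et al. (2006), respectively.

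Section 2 sets out the assumptions and Section 3 states the results. Section 4 applies them to the simulation model of Krüger et al. (2021), and Section 5 discusses their scope. Proofs are in Appendices A to D.

## 2 Formal setting

Parameter draws $\theta_1,\theta_2,\dots$ form a Markov chain with transition kernel $\mathcal K$. Given these, the $X_i$ are independent with conditional distributions $F_c(\cdot\mid\theta_i)$. We allow $X_i=\theta_i$, which corresponds to sampling the predictive distribution directly. The following is assumed throughout.

**(A)** The chain $(\theta_i)$ is stationary and ergodic with invariant distribution $P_{\rm post}$, and the distribution $F_0$ of $X_i$ has a Lebesgue density $f_0$.

### 2.1 Score divergence and nearest draws

Write ${\rm KL}(f,g)=\int f\log(f/g)$. The divergence of (1) under the logarithmic score is $d_m={\rm KL}(f_0,\hat f_m)$, and the KD approximation is *consistent* if $d_m\to0$ almost surely. We put

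$$R_m(y)=\min_{i\le m}|y-X_i|,\qquad D_m=\int R_m^2\,dF_0,\qquad M_m=\max_{i\le m}|X_i|,$$

and $\bar F(x)=\mathbb P(|X_1|>x)$.

Since $F_0$ is continuous, the Ergodic Theorem shows that $m^{1/5}h_m$ eventually stays in a fixed compact subset of $(0,\infty)$, almost surely. Except in Theorem 6, this is the only property of the bandwidth that we use.

### 2.2 Conditions on the sampler and the target

Extend $(X_i)$ to a two-sided stationary sequence. Let $\beta(n)$ be the total variation distance between the joint law of $(X_i)_{i\le0}$ and $(X_i)_{i\ge n}$ and the product of their laws. This coefficient is at most the corresponding one for $(\theta_i)$.

**(M$_b$)** $\beta(n)=O(n^{-b})$. We write **(M)** if this holds for some $b>0$.

**(G)** There is a $\rho\in(0,1)$ such that $\|\mathcal Kv\|\le\rho\|v\|$ for every $v\in L^2(P_{\rm post})$ with mean zero.

**(E)** $\int f_0\log^+f_0<\infty$.

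Independent sampling satisfies (M) and (G). So does every reversible, geometrically ergodic chain (Nummelin and Tuominen, 1982; Roberts and Rosenthal, 1997). If $F_0$ has a finite absolute moment of some positive order, then $\int f_0\log^+(1/f_0)<\infty$, and (E) just says that the entropy is finite.

## 3 Consistency results

### 3.1 Reduction to the nearest draw

**Theorem 1 (representation of the divergence).** *If $F_0$ has infinite variance or (E) fails, then $d_m=\infty$ whenever $h_m>0$. If $F_0$ has finite variance and (E) and (M) hold, then*

$$d_m-\frac{D_m}{2h_m^2}\longrightarrow0\quad\text{almost surely.}$$

In the second case, consistency is therefore equivalent to $m^{2/5}D_m\to0$. The sampler has to explore the tails quickly enough to keep up with the shrinking bandwidth.

### 3.2 Samplers with a spectral gap

Consider the following tail condition, in which the integrand is zero where $\bar F$ vanishes.

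**(T)** For every $\varepsilon>0$,

$$\int_1^\infty\exp\big\{-\varepsilon\,x^{-5}\bar F(x)^{-3/2}\big\}\,\frac{dx}x<\infty .$$

**Theorem 2 (exact criterion for consistency).** *Assume (M) and (G).*

*(a) The KD approximation is consistent if and only if (E) and (T) hold.*

*(b) We have $d_m\to0$ in probability if and only if (E) holds and $x^{10/3}\bar F(x)\to0$.*

*In both parts the conditions remain necessary without (G).*

Condition (T) holds if $\mathbb E|X_1|^{10/3}<\infty$. For a Student $t$ distribution with $\nu$ degrees of freedom it holds exactly when $\nu>10/3$. If $\bar F(x)\asymp x^{-10/3}(\log\log x)^{-s}$, then convergence in probability holds exactly when $s>0$, and almost sure convergence exactly when $s>2/3$.

### 3.3 Slowly mixing samplers

Without a spectral gap, lighter tails may be needed.

**Theorem 3 (trade-off between moments and mixing).** *Let $\nu>2$ and $b>0$. Under (E), (M$_b$) and $\mathbb E|X_1|^\nu<\infty$, the KD approximation is consistent if*

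$$\Big(1-\frac2\nu\Big)\frac b{b+1}>\frac25 .$$

*If the reverse strict inequality holds, there are a Student $t$ target and a reversible sampler that satisfy these three assumptions and for which $d_m\to\infty$ almost surely.*

For smooth densities with power tails we can identify the exponent of $d_m$.

**(R)** The density $f_0$ is twice continuously differentiable, $|f_0''|\le Cf_0$, and $f_0(x)\asymp(1+|x|)^{-\nu-1}$ on $\mathbb R$ for some $\nu>2$.

Under (R), we say that the sampler has *order* $\kappa\ge0$ if (M$_b$) holds for all $0<b<\nu/\kappa$, and $M_m\le m^{1/(\nu+\kappa)+o(1)}$ almost surely. Here $\nu/0=\infty$. Informally, an excursion to level $x$ takes about $x^\kappa$ steps.

**Theorem 4 (exact exponent).** *Under (R), a sampler of order $\kappa$ satisfies, almost surely,*

$$d_m=(1+o(1))\,\frac{D_m}{2h_m^2}=m^{\frac25-\frac{\nu-2}{\nu+\kappa}+o(1)} .$$

*In particular, $d_m\to0$ if $\nu>(10+2\kappa)/3$, and $d_m\to\infty$ if $\nu<(10+2\kappa)/3$.*

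From now on, *random walk Metropolis* (RWM) refers to Gaussian proposals of any fixed positive variance, and the $\xi_i$ are independent standard normal variables.

**Proposition 1 (orders of some samplers).** *Let $\nu>2$.*

*(a) Under (R), every sampler with geometrically decaying $\beta(n)$ has order 0.*

*(b) Let $(\theta_i)$ be an RWM chain for a Student $t$ distribution with $\nu$ degrees of freedom, and let $X_i=\theta_i+\sigma\xi_i$ with $\sigma\ge0$. Then (R) holds and the order is 2.*

*(c) Let $\theta>0$, let $\theta^2$ be inverse Gamma with shape $\nu/2$, and let $X_i=\theta_i\xi_i$. If $(\theta_i^r)$ is an RWM chain for some $r>0$, then (R) holds and the order is $2r$.*

*(d) Under (R), there is a reversible sampler of every order $\kappa>0$.*

The value $14/3$, which corresponds to $\kappa=2$, is a barrier for all reversible samplers that move in small steps. No mixing rate is needed for this.

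**Theorem 5 (reversible samplers with small steps).** *Assume (R), that $\mathcal K$ is reversible, and that $\mathbb E\{(X_2-X_1)^2\mid X_1\}$ is bounded. Then the KD approximation is inconsistent if $\nu\le14/3$, and $d_m\to\infty$ almost surely if $\nu<14/3$. The sampler of Proposition 1(b) satisfies these assumptions, and for it the approximation is consistent if and only if $\nu>14/3$.*

### 3.4 Thinning

Fix an integer $\tau\ge2$. Let $d_m^{(\tau)}$ be the divergence when (1), including its bandwidth, is computed from $X_\tau,X_{2\tau},\dots,X_{\lfloor m/\tau\rfloor\tau}$ only.

**Theorem 6 (gain from thinning).** *Assume (R), that the sampler has some order $\kappa$, and that $\max_{i\le m}|X_{i+1}-X_i|\le m^{o(1)}$ almost surely. Then*

$$d_m^{(\tau)}/d_m\longrightarrow\tau^{-2/5}\quad\text{almost surely.}$$

*This applies to the sampler of Proposition 1(b) for every $\nu>2$.*

In this setting, discarding nine draws in ten eventually lowers the divergence by about 60 percent, whether or not the approximation is consistent. This contrasts with the classical results on thinning for averages (Geyer, 1992; MacEachern and Berliner, 1994). The thinned sample reaches essentially as far into the tails as the full one, but it receives a larger bandwidth. By Theorem 4, multiplying $h_m$ by $\tau^{1/5}$ gives the same asymptotic gain.

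### 3.5 Student $t$ kernels

The thresholds disappear when the kernel has power tails.

**Theorem 7 (consistency with a Student $t$ kernel).** *Replace $\varphi$ in (1) by any Student $t$ density and keep the bandwidth. If (E) and (M) hold and $\mathbb E|X_1|^\nu<\infty$ for some $\nu>0$, the resulting approximation is consistent.*

## 4 A normal scale mixture example

The simulation study of Krüger et al. (2021) uses the model of Proposition 1(c), with $\nu=14$ in the main design. Their sampler is the recursion $\theta_i^2=\psi_i+\upsilon_i^2\theta_{i-1}^2$. The pairs $(\psi_i,\upsilon_i)$ are independent and identically distributed with a positive, continuous density on $(0,\infty)\times\mathbb R$, and $\mathbb E\psi_i<\infty$ and $\mathbb E\upsilon_i^2<1$. Hence bounded sets are small and $1+\theta^2$ satisfies a geometric drift condition (Meyn and Tweedie, 2009, Chapter 15). This sampler therefore has order 0. Table 1 compares it with two RWM samplers for the same posterior.

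**Table 1.** The exponent $e$ in $d_m=m^{e+o(1)}$, from Theorem 4. A positive entry means that $d_m\to\infty$.

| Sampler | $\kappa$ | Critical $\nu$ | $\nu=4$ | $\nu=5$ | $\nu=14$ |
|---|---|---|---|---|---|
| Independent, or the recursion above | 0 | $10/3$ | $-1/10$ | $-1/5$ | $-16/35$ |
| RWM on the standard deviation $\theta$ | 2 | $14/3$ | $1/15$ | $-1/35$ | $-7/20$ |
| RWM on the variance $\theta^2$ | 4 | $6$ | $3/20$ | $1/15$ | $-4/15$ |

With five degrees of freedom, consistency depends on whether the standard deviation or the variance is updated. In the original design the divergence is $m^{-16/35+o(1)}$, well above the order $m^{-4/5}$ that Silverman's rule aims at under squared error.

The mixture-of-parameters density $m^{-1}\sum_i\theta_i^{-1}\varphi(y/\theta_i)$ is consistent in every cell of the table. Indeed, it converges to $f_0$ almost everywhere, and it eventually exceeds $ce^{-y^2/2}$ because a positive fraction of the $\theta_i$ lie in $[1,2]$. Fatou's lemma then gives the claim.

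## 5 Discussion

When simulated forecasts are scored through (1), the sampler can affect the expected score even in the limit of infinitely many draws. Two implementations of the same model may then receive very different scores. These findings support the advice of Krüger et al. (2021) to use parameter draws where possible. Where only predictive draws are available, Theorem 7 offers a simple alternative.

Our results are asymptotic and concern stationary, univariate output. The positive exponents in Table 1 are small, so the deterioration is slow, and we have not quantified the sample sizes at which it becomes visible. The divergence refers to outcomes drawn from $F_0$, so misspecification is not covered. Finally, Theorems 2 and 5 settle their critical cases, but Theorems 3 and 4 do not.

## A Preliminary bounds

The positive constants $C$ and $c$ may change from line to line. Constants in almost sure $O(\cdot)$ statements may be random, and pathwise statements are meant for large $m$. Unless $\mathcal K$ is mentioned, (A) is used only through the stationarity and ergodicity of $(X_i)$ and the existence of $f_0$.

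We use the coupling lemma of Berbee (1979): successive blocks of draws that are at least $q$ time steps apart can be coupled to independent blocks with the same laws, so that each block differs from its copy with probability at most $\beta(q)$.

Let $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. Then $H$ is a metric, $H^2$ is convex and decreases under convolution, and $H^2\le\|f-g\|_1\le2H$. Write $\hat f_{m,h}$ for the Gaussian kernel estimate with bandwidth $h$, and $g_h$ for the convolution of $f_0$ with the $\mathcal N(0,h^2)$ density.

**Lemma 1.** *Assume (M$_b$) and $\mathbb E|X_1|^\nu<\infty$ with $\nu>0$. Let $0<a<1$ and $0<\gamma<\gamma_0=(1-a)/(1+1/b+1/\nu)$. Then, almost surely,*

$$\sup_{h\ge m^{-a}}H^2(\hat f_{m,h},g_h)=O(m^{-\gamma}).$$

*Proof.* Let $n$ be a large power of two and $n\le m\le2n$. By monotonicity under convolution it suffices to take $h=(2n)^{-a}$. Cut time into blocks of length $q=\lceil n^{\gamma_0/b}\rceil$, and apply the coupling separately to the odd and the even blocks.

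Let $W_k$ be the kernel estimate from the first $k$ odd copies, and $W_k'$ that from the first $k$ even copies. Each is an average of $k$ independent, identically distributed densities that are bounded by $1/h$ and have mean $g_h$. Hence $\mathbb E(\sqrt{W_k}-\sqrt{g_h})^2\le\min\{1/(kh),2g_h\}$ pointwise. Splitting the integral at $|y|=(kh)^{1/(\nu+1)}$ gives

$$\mathbb EH^2(W_k,g_h)\le C(kh)^{-\nu/(\nu+1)}.$$

By convexity, $H^2(W_k,g_h)$ is a reverse submartingale in $k$ (cf. Manole and Ramdas, 2021). The same statements hold for $W_k'$.

Let $N$ count the blocks up to time $2n$ that differ from their copies, so that $\mathbb EN\le2n\beta(q)/q$. With $k=\lfloor m/(2q)\rfloor$, comparing $\hat f_{m,h}$ with $(W_k+W_k')/2$ in $L^1$ yields

$$H^2(\hat f_{m,h},g_h)\le Cq(N+1)/n+H^2(W_k,g_h)+H^2(W'_k,g_h).$$

The inequalities of Markov and Doob give

$$\mathbb P\Big\{\max_{n\le m\le2n}H^2(\hat f_{m,h},g_h)>n^{-\gamma}\Big\}\le Cn^\gamma\Big\{\beta(q)+\Big(\frac q{nh}\Big)^{\nu/(\nu+1)}\Big\}\le Cn^{\gamma-\gamma_0}.$$

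The Borel–Cantelli lemma completes the proof. ∎

Let $\Delta_m$ be the largest $F_0$-probability of an open interval that contains none of $X_1,\dots,X_m$, and let $Q_m=\int\min(R_m,1)^2\,dF_0$.

**Lemma 2.** *Assume (M$_b$) and $\mathbb E|X_1|^\nu<\infty$ with $\nu>2$. Then, almost surely,*

$$\Delta_m\le m^{-b/(b+1)+o(1)},\qquad D_m=O\big(\Delta_m^{1-2/\nu}\big),\qquad Q_m=O\big(\Delta_m^{\nu/(\nu+1)}\big).$$

*Proof.* Fix $u\in(1/(b+1),1)$. For $n$ a power of two, put $q=\lceil n^u\rceil$ and $k=\lfloor n/q\rfloor$. The draws $X_q,\dots,X_{kq}$ coincide with an independent sample, except with probability at most $k\beta(q)=O(n^{1-u(b+1)})$. Divide the line into $N=\lceil k/\log^2n\rceil$ intervals of equal probability. The independent sample misses one of them with probability at most $Ne^{-k/N}$. Both bounds are summable, so eventually $\Delta_n\le2/N$. The first claim follows because $\Delta_m$ is nonincreasing and $u$ is arbitrary.

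For $x>|X_1|$, the draws cut $[-x,x]$ into intervals of probability at most $\Delta_m$. Each has a draw as an endpoint, so on it $R_m$ is at most its length. Outside $[-x,x]$ we have $R_m(y)\le2|y|$. Therefore

$$D_m\le4x^2\Delta_m+Cx^{2-\nu},\qquad Q_m\le2x\Delta_m+Cx^{-\nu}.$$

Take $x=\Delta_m^{-1/\nu}$ and $x=\Delta_m^{-1/(\nu+1)}$, respectively. ∎

In the other direction, it is immediate that

$$D_m\ge x^2\bar F(2x)\quad\text{whenever }M_m\le x.\tag{2}$$

## B Representation of the divergence

### Proofs of Theorems 1 and 7

Write $h=h_m$, $\hat f=\hat f_m$ and $R=R_m$. For a density $g$ and a function $u\ge0$, the variational inequality for relative entropy states that

$$\int u\,dF_0\le{\rm KL}(f_0,g)+\log\int e^ug.\tag{3}$$

Take $g=\hat f$, with $u(y)=y^2/(4h^2)$ or $u=\log^+f_0$. The last term is finite in both cases, which proves the first claim of Theorem 1.

For the remaining claims, let the kernel $K$ be Gaussian or Student $t$, and assume (E), (M) and a finite moment of positive order. Put $\psi(t)=\log\{K(0)/K(t)\}$ and $\eta=K(0)/(mh)$. Let $g$ be the convolution of $f_0$ with $h^{-1}K(\cdot/h)$. The nearest draw contributes the largest term to $\hat f$, so $\eta\le\hat fe^{\psi(R/h)}\le m\eta$. As $\psi\ge0$,

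$$d_m\le\int\psi(R/h)\,dF_0+U_m,\qquad U_m=\int\log\frac{f_0}{\hat f\vee\eta}\,dF_0.\tag{4}$$

For the Gaussian kernel, the first integral is $D_m/(2h^2)$. In that case, put $L=\log^+\{e/(hf_0)\}$. The function $f_0\log(f_0/\hat f)-f_0+\hat f$ integrates to $d_m$, is nonnegative, and is at least $f_0\{R^2/(2h^2)-L\}$. Hence

$$d_m\ge\int\Big(\frac{R^2}{2h^2}-L\Big)_+dF_0=\frac{D_m}{2h^2}-\int\min\Big(\frac{R^2}{2h^2},L\Big)dF_0.\tag{5}$$

*Step 1: polynomial bounds.* By Lemma 1 there is a $\gamma>0$ such that $\|\hat f_{m,s}-g_s\|_1=O(m^{-\gamma})$, uniformly in $s\ge m^{-1/3}$. The kernel $K$ is the density of $SZ$, where $Z$ is standard normal, $S$ is independent of $Z$, and $S^{-2}$ is constant or Gamma distributed. The probability over $S$ that $Sh<m^{-1/3}$ decays faster than any power of $m$. Averaging over $S$ gives $\|\hat f-g\|_1=O(m^{-\gamma})$.

Now let $r=m^{-1/4}$, $s=m^{-1/3}$ and $B=\{R>2r\}$. The set $\{R>r\}$ has mass at least $F_0(B)-\mathbb P(s|Z|>r)$ under $g_s$, and at most $\mathbb P(s|Z|>r)$ under $\hat f_{m,s}$. Thus $F_0(B)=O(m^{-\gamma})$.

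*Step 2: ${\rm KL}(f_0,g)\to0$.* Let $f^{(k)}$ be the average of $f_0$ over the dyadic intervals of length $2^{-k}$. By (E) and the moment assumption, ${\rm KL}(f_0,f^{(0)})<\infty$. Since $f^{(k)}\to f_0$ in $L^1$, lower semicontinuity gives

$$0\le{\rm KL}(f_0,f^{(k)})={\rm KL}(f_0,f^{(0)})-{\rm KL}(f^{(k)},f^{(0)})\longrightarrow0.$$

It follows that $\int\log^+(f_0/f^{(k)})\,dF_0\le{\rm KL}(f_0,f^{(k)})+\|f_0-f^{(k)}\|_1\to0$. Choose $k$ with $h/2<2^{-k}\le h$. Then $g\ge K(1)f^{(k)}/2$, so

$$\log^+(f_0/g)\le\min\{\log^+(f_0/g),C\}+\log^+(f_0/f^{(k)}).$$

The $F_0$-integral of the first term tends to zero by bounded convergence, because $g\to f_0$ in $L^1$.

*Step 3: $\limsup U_m\le0$.* Put $u=\log^+\{g/(\hat f\vee\eta)\}$, so that $U_m\le{\rm KL}(f_0,g)+\int u\,dF_0$. Since $g\le m\eta$, we have $u\le\log m$. Fix $0<\lambda<\min(\gamma,1)$. Then

$$g(e^{\lambda u}-1)\le m^\lambda g(1-e^{-u})\le m^\lambda|g-\hat f|.$$

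By (3), $\lambda\int u\,dF_0\le{\rm KL}(f_0,g)+m^\lambda\|g-\hat f\|_1\to0$.

*Step 4: conclusion.* For the Gaussian kernel, the last integral in (5) is at most

$$2r^2/h^2+F_0(B)\log(e/h)+\int_B|\log f_0|\,dF_0,$$

which tends to zero. Together with (4) and Step 3, this proves Theorem 1.

For a Student $t$ kernel, $\psi(t)\le C\log(1+t^2)$, and therefore

$$\int\psi(R/h)\,dF_0\le Cr^2/h^2+C\int_B\{\log m+\log(1+|y-X_1|)\}\,dF_0(y)\longrightarrow0.$$

Theorem 7 follows from (4) and Step 3. ∎

## C The exact tail criterion

### Proof of Theorem 2

Put $u_j=2^{10j/3}\bar F(2^j)$ for $j\ge0$. By the monotonicity of $\bar F$, the tail condition in (b) says that $u_j\to0$, and (T) says that

$$\sum_j\exp(-\varepsilon u_j^{-3/2})<\infty\quad\text{for every }\varepsilon>0.\tag{6}$$

Condition (6) implies $u_j\to0$, which in turn implies finite variance. By Theorem 1 it therefore suffices to characterize the convergence of $m^{2/5}D_m$ to zero. In this appendix, $C$ and $c$ do not depend on $\varepsilon$ or $\delta$.

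*Step 1: an envelope.* Suppose that $u_j\to0$ and that $F_0$ has unbounded support. Define

$$v_j=\max_i2^{-|i-j|/8}u_i,\qquad\mathcal I=\{i:v_i=u_i\}.$$

Then $v_j\ge u_j$ and $2^{-1/8}\le v_{j+1}/v_j\le2^{1/8}$, and every maximizing index belongs to $\mathcal I$. Since the $u_i$ are bounded,

$$\sum_j\exp(-\varepsilon v_j^{-3/2})\le\sum_{i\in\mathcal I}\sum_j\exp\big(-\varepsilon2^{3|i-j|/16}u_i^{-3/2}\big)\le C_\varepsilon\sum_{i\in\mathcal I}\exp(-\varepsilon u_i^{-3/2}).$$

Thus (6) is unchanged if $u_j$ is replaced by $v_j$, or if the sum is restricted to $\mathcal I$.

*Step 2: hitting times under (G).* Let $I$ be an interval with $p=F_0(I)>0$, let $N_I$ be the first $i$ with $X_i\in I$, and let $\phi(\theta)=F_c(I\mid\theta)$. For a unit vector $f\in L^2(P_{\rm post})$ with mean $a$, write $\mathcal Kf=a+w$, where $\|w\|^2\le\rho^2(1-a^2)$. The inequality $(a+w)^2\ge(1-\rho)(a^2-w^2/\rho)$ gives

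$$\|(1-\phi)\mathcal Kf\|^2\le\int(1-\phi)(a+w)^2\,dP_{\rm post}\le\{1-(1-\rho)p\}a^2+\|w\|^2/\rho\le1-(1-\rho)p.$$

With $\lambda=(1-\rho)/2$, we obtain $\mathbb P(N_I>m)=\langle1,\{(1-\phi)\mathcal K\}^m1\rangle\le e^{-\lambda mp}$.

*Step 3: sufficiency.* We use a dyadic decomposition in the manner of Dereich et al. (2013). For each depth $k\ge0$, divide $J_j=[-2^j,2^j]$ into $2^k$ equal intervals. Let $Y_j$ be the larger of 1 and the supremum of $\lambda(N_I-1)F_0(I)-k$, taken over all depths $k$ and all intervals $I$ of depth $k$ with positive probability. By Step 2,

$$\mathbb P(Y_j>t)\le\sum_k2^ke^{-t-k}\le4e^{-t}\qquad(t\ge1).$$

An interval of depth $k$ that is still empty at time $m$ has probability at most $(Y_j+k)/(\lambda m)$.

Suppose that $2^j\ge|X_1|$ and $y\in J_j$, so that $R_m(y)\le2^{j+1}$. If $2^{j-k}<R_m(y)\le2^{j-k+1}$, then the interval of depth $k+1$ containing $y$ is empty. Hence

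$$\int_{J_j}R_m^2\,dF_0\le\sum_{k\ge0}4^{j-k+1}\,2^{k+1}\,\frac{Y_j+k+1}{\lambda m}\le\frac{C4^jY_j}m.$$

The integral over $J_j\setminus J_{j-1}$ is also at most $4^{j+1}\bar F(2^{j-1})$. Put $w_j=4^jm^{-3/5}$. For every $j_0$ with $2^{j_0}\ge|X_1|$, it follows that

$$m^{2/5}D_m\le CY_{j_0}w_{j_0}+C\sum_{j>j_0}\min\big\{u_{j-1}w_j^{-2/3},\,Y_jw_j\big\}.\tag{7}$$

The first term tends to zero as $m\to\infty$. For bounded support the sum vanishes when $j_0$ is large, so we may assume that the support is unbounded.

For fixed $j_0$, the sum has expectation at most $\sum_{j>j_0}\min\{u_{j-1}w_j^{-2/3},Cw_j\}\le C\sup_{j\ge j_0}u_j^{3/5}$. Letting $j_0\to\infty$ proves sufficiency in (b).

Under (6), Step 1 and the Borel–Cantelli lemma give $Y_j\le\varepsilon v_j^{-3/2}$ for all $j$ beyond a random $j_0$. The terms of the sum in (7) are then at most $C\min(a_j,b_j)$, where

$$a_j=v_jw_j^{-2/3},\qquad b_j=\varepsilon v_j^{-3/2}w_j.$$

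We have $a_{j+1}\le a_j/2$, $b_{j+1}\ge2b_j$ and $\min(a_j,b_j)\le a_j^{3/5}b_j^{2/5}=\varepsilon^{2/5}$. So the sum is at most $C\varepsilon^{2/5}$ for every $m$. This proves sufficiency in (a).

*Step 4: necessity in (b).* Suppose that $u_j\ge\varepsilon$ infinitely often. Infinitely many of these $j$ also satisfy $u_{j-1}\le2u_j$, for otherwise backward induction would make some fixed $u_{j_1}$ arbitrarily large. For such $j$ we have $\bar F(2^{j-1})\le C\bar F(2^j)$. Take $m=\lfloor1/\{2\bar F(2^{j-1})\}\rfloor$. By the union bound, $M_m\le2^{j-1}$ with probability at least $1/2$. On this event, (2) gives $m^{2/5}D_m\ge cu_j^{3/5}\ge c\varepsilon^{3/5}$. So convergence in probability fails.

*Step 5: necessity in (a).* This step is akin to series criteria for the minimal growth of maxima (Klass, 1985). Suppose that $m^{2/5}D_m\to0$ almost surely. Then $u_j\to0$ by Step 4, and we may assume unbounded support. Fix $\delta>0$, and let $j$ and $j'$ range over the large elements of $\mathcal I$. Put

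$$m_j=\lfloor\delta\,2^{10j/3}u_j^{-5/2}\rfloor,\qquad G_j=\{M_{2m_j}\le2^{j-1}\},\qquad G_j'=\{M_{m_j}\le2^{j-1}\}.$$

Since $u_j=v_j$ on $\mathcal I$, we have $m_{j'}\ge4m_j$ for $j'>j$. On $G_j'$, (2) gives $m_j^{2/5}D_{m_j}\ge c\delta^{2/5}$. Hence only finitely many $G_j'$ occur, almost surely.

Let $E_j$ be the event that the shifted sequence $(X_{3m_j+i})_{i\ge1}$ belongs to none of the $G'_{j'}$ with $j'>j$. By stationarity, $\mathbb P(E_j)\to1$. On $E_j$, no $G_{j'}$ with $j'>j$ occurs, because $3m_j+m_{j'}\le2m_{j'}$. The events $G_j\cap E_j$ are therefore disjoint, and their probabilities are at least $\mathbb P(G_j)\mathbb P(E_j)-\beta(m_j)$. By (M), it follows that $\sum_j\mathbb P(G_j)<\infty$.

To bound $\mathbb P(G_j)$ from below, let $p=\bar F(2^{j-1})$. Since $j\in\mathcal I$, we have $p\le C\bar F(2^j)\le C2^{-10j/3}$. Cover $\{1,\dots,2m_j\}$ by $k_j\le1+C\delta u_j^{-3/2}$ consecutive blocks of length $\lfloor1/(2p)\rfloor$, and remove the last $q=\lceil p^{-1/2}\rceil$ indices from each. The draws in a shortened block all lie in $[-2^{j-1},2^{j-1}]$ with probability at least $1/2$. By mixing, and a union bound over the removed indices,

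$$\mathbb P(G_j)\ge2^{-k_j}-k_j\{\beta(q)+qp\}\ge2^{-k_j}-Ck_j2^{-cj}.$$

This shows that $2^{-k_j}$ is summable over the $j$ with $k_j\le j$. It is trivially summable over the others. Hence $\sum_{j\in\mathcal I}\exp(-C\delta u_j^{-3/2})<\infty$. As $\delta$ is arbitrary, Step 1 gives (6). Steps 4 and 5 did not use (G). ∎

## D Slow samplers and thinning

### Proof of Theorem 4

Under (R), $\bar F(x)\asymp x^{-\nu}$ for $x\ge1$, and all moments of order below $\nu$ are finite. Apply Lemma 2 with exponents approaching $\nu$ and $\nu/\kappa$, and use (2) for the lower bound. Since $\nu^2/(\nu+1)>\nu-2$, this gives

$$D_m=m^{-z+o(1)}\quad\text{with }z=\frac{\nu-2}{\nu+\kappa}\in(0,1),\qquad Q_m\le m^{-c}D_m.\tag{8}$$

For $|y|\le m$ we have $L(y)\le C\log m\le1/(2h^2)$. The last integral in (5) is therefore at most $Q_m/(2h^2)+O(m^{-\nu}\log m)$, which is $o(D_m/h^2)$.

It remains to bound $U_m$ in (4). We use a truncated comparison of Kullback–Leibler and Hellinger distances (cf. Wong and Shen, 1995). For $t\ge0$ and $0<\delta<1$,

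$$-\log(t^2\vee\delta)\le1-t^2+\{5+4\log(1/\delta)\}(1-t)^2.$$

For $t<1/2$ this is immediate. For $t\ge1/2$ it follows from $-\log t^2\le2(1/t-1)=1-t^2+(1+2/t)(1-t)^2$. Taking $t^2=\hat f/f_0$ and $\delta=\eta/\sup f_0$, and integrating against $F_0$, gives $U_m\le C(\log m)H^2(\hat f,f_0)$.

By (R), $|f_0''(y+t)|\le Cf_0(y)(1+|t|)^{\nu+1}$. Taylor's formula then yields $|g_h-f_0|\le Ch^2f_0$, so $H^2(g_h,f_0)=O(m^{-4/5})$. Lemma 1, with $a$ decreasing to $1/5$, now gives

$$U_m\le m^{-\frac45\cdot\frac{\nu}{\nu+\kappa+1}+o(1)}.$$

Since $\frac45\cdot\frac\nu{\nu+\kappa+1}>\frac45z>z-\frac25$, this bound is $o(D_m/h^2)$. ∎

### Proof of Proposition 1

Part (a) follows from $\sum_i\bar F(i^{1/\nu+\delta})<\infty$, for every $\delta>0$, and the Borel–Cantelli lemma.

For the other parts we use the following known result. Suppose that an irreducible, aperiodic chain $(W_i)$ satisfies

$$\mathcal KV\le V-cV^{b/(b+1)}+C1_S,\tag{9}$$

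where $b>0$, $V\ge1$ is finite, and $S$ is a small set on which $V$ is bounded. Then the return time to $S$ has a finite moment of order $b+1$, uniformly over starting points in $S$ (Jarner and Roberts, 2002). Consequently the stationary chain has $\beta(n)=O(n^{-b})$ (Tuominen and Tweedie, 1994).

Condition (9) also makes $V(W_i)+C(m-i)$, $i\le m$, a nonnegative supermartingale given $W_1$. Thus

$$\mathbb P\Big\{\max_{i\le m}V(W_i)>m^{1+\delta}\,\Big|\,W_1\Big\}\le\{V(W_1)+Cm\}\,m^{-1-\delta}.$$

Summing along powers of two shows that $\max_{i\le m}V(W_i)\le m^{1+o(1)}$ almost surely.

For RWM we repeat the drift calculation of Jarner and Roberts (2007). Let the target $\pi$ be a bounded, positive density on $\mathbb R$ or $(0,\infty)$ with $w(\log\pi)'(w)\to-(\alpha+1)$ as $|w|\to\infty$, where $\alpha>0$. The chain is irreducible and aperiodic, and bounded sets are small. Let $Z$ be the proposed increment, and let $r(w,z)$ be the probability of rejecting a move from $w$ to $w+z$. As $w\to\infty$, we have $w\,r(w,z)\to(\alpha+1)z_+$. Treating $|z|\le w/2$ and $|z|>w/2$ separately shows that $w\,r(w,z)\le C|z|$ for large $w$. For $V=1+|w|^s$ with $2<s<\alpha+2$, dominated convergence gives

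$$\frac{\mathcal KV(w)-V(w)}{w^{s-2}}\longrightarrow\frac{s(s-1)}2\,\mathbb EZ^2-s(\alpha+1)\,\mathbb EZ_+^2=\frac{s(s-\alpha-2)}2\,\mathbb EZ^2<0.$$

The left tail is treated in the same way. So (9) holds with $b=s/2-1$. Letting $s$ increase to $\alpha+2$, we obtain (M$_b$) for all $b<\alpha/2$, and $\max_{i\le m}|W_i|\le m^{1/(\alpha+2)+o(1)}$.

Recall that $\max_{i\le m}|\xi_i|=O(\sqrt{\log m})$ almost surely. For (b), take $W_i=\theta_i$ and $\alpha=\nu$, and note that (R) holds for Student $t$ densities and is preserved by Gaussian convolution. For (c), $F_0$ is a scaled Student $t$ distribution, and $W_i=\theta_i^r$ has density proportional to $w^{-\nu/r-1}\exp(-cw^{-2/r})$. Thus $\alpha=\nu/r$, which gives order $2r$.

For (d) we use a holding chain of the kind considered by Doukhan et al. (1994). Let $X_i=W_i$ and $p(w)=(1+|w|)^{-\kappa}$. From $w$, the chain stays put with probability $1-p(w)$, and otherwise moves to a draw from the density proportional to $pf_0$. It is reversible with respect to $F_0$, irreducible and aperiodic, and bounded sets are small. For $V=(1+|w|)^s$ with $\kappa<s<\nu+\kappa$, we have $\mathcal KV-V=p\,(c_s-V)$, where $c_s=\int Vpf_0/\int pf_0<\infty$. So (9) holds with $b=s/\kappa-1$. Let $s$ increase to $\nu+\kappa$. ∎

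### Proof of Theorem 3

The first claim follows from Theorem 1 and Lemma 2. For the second, choose $\nu'>\nu$ and $b'>b$ that still satisfy the reverse strict inequality. Take the Student $t$ target with $\nu'$ degrees of freedom, and the sampler of Proposition 1(d) with $\kappa=\nu'/b'$. Then

$$\frac{\nu'-2}{\nu'+\kappa}=\Big(1-\frac2{\nu'}\Big)\frac{b'}{b'+1}<\frac25,$$

and Theorem 4 gives $d_m\to\infty$. ∎

### Proof of Theorem 5

Suppose that $x\ge\max(M_m,1)$. For $|y|>2x$ we have $R_m(y)\ge|y|/2$ and, for large $m$, $L(y)\le y^2/(16h^2)$. The inequality in (5), which uses no mixing, gives

$$d_m\ge c\,m^{2/5}x^{2-\nu}.\tag{10}$$

For a stationary reversible chain $(\zeta_i)$ and a square-integrable function $g$, the maximal inequality of Kipnis and Varadhan (1986) states that, with a universal constant $C$,

$$\mathbb P\Big\{\max_{i\le m}|g(\zeta_i)|\ge1\Big\}\le C\big[\mathbb Eg(\zeta_1)^2+m\,\mathbb E\{g(\zeta_2)-g(\zeta_1)\}^2\big]^{1/2}.$$

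The chain $\zeta_i=(\theta_i,X_i)$ is reversible. Take $g(\theta,y)=\min\{1,(|y|/x-1)_+\}$. Since $(X_1,X_2)$ is exchangeable,

$$\mathbb E\{g(\zeta_2)-g(\zeta_1)\}^2\le2x^{-2}\,\mathbb E\big[(X_2-X_1)^2\,1\{|X_1|>x\}\big]\le Cx^{-\nu-2}.$$

Hence $\mathbb P(M_m\ge2x)\le C(x^{-\nu}+mx^{-\nu-2})^{1/2}$.

Summing along powers of two gives $M_m\le m^{1/(\nu+2)+o(1)}$ almost surely, and by (10), $d_m\to\infty$ if $\nu<14/3$. The same bound shows that $M_m/m^{1/(\nu+2)}$ is bounded in probability. At $\nu=14/3$, (10) then shows that $d_m$ does not tend to zero in probability.

The sampler of Proposition 1(b) is reversible, and

$$|X_{i+1}-X_i|\le|Z_{i+1}|+\sigma|\xi_i|+\sigma|\xi_{i+1}|,\tag{11}$$

where $Z_{i+1}$ is the proposed increment. Here $Z_2$ and $\xi_2$ are independent of $X_1$. With $\pi$ the Student $t$ density, $\mathbb E(\xi_1^2\mid X_1=y)=\int z^2\varphi(z)\pi(y-\sigma z)\,dz/f_0(y)$ is bounded in $y$. So the jump condition holds. Consistency for $\nu>14/3$ follows from Theorem 4. ∎

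### Proof of Theorem 6

Primes refer to the thinned sample. The thinned sequence is stationary and mixing, hence ergodic, and it again has order $\kappa$. So Theorem 4 and (8) apply to both samples. Under (R) the variance is finite and the quartiles are unique, which gives $h'/h\to\tau^{1/5}$. It remains to show that $D'/D\to1$.

Every index up to $m$ is within $\tau$ steps of a retained one. Hence $R\le R'\le R+\ell$ for some $\ell$ with $1\le\ell\le m^{o(1)}$. By (8), the set $\{R'\le\ell\log m\}$ contributes at most $(\ell\log m)^2Q'=o(D')$ to $D'$. On its complement, $R\ge(1-1/\log m)R'$. Therefore $(1-o(1))D'\le D\le D'$, as required.

For the sampler of Proposition 1(b), (11) shows that the increments up to time $m$ are $O(\sqrt{\log m})$ almost surely, so the theorem applies. ∎
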